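# A SHORT PROOF OF THE PARAMETRIC RATES FOR SEMIPARAMETRIC GAUSSIAN COPULA GRAPHICAL MODELS

Claude

*Autonomous unpublished manuscript*

We give a short, self-contained proof of the main theorem of Liu, Han, Yuan, Lafferty and Wasserman (2012): under the nonparanormal model, the graphical lasso, CLIME and the graphical Dantzig selector keep their Gaussian rates for estimation and graph recovery when their input is built from Spearman's rho or Kendall's tau. The original argument refers to a separate analysis of each procedure. We prove all the guarantees directly. The main simplification concerns the graphical lasso, whose error solves an exact linear equation with coefficients controlled by the optimality conditions. This removes the restricted log-determinant program, the Taylor remainder and Brouwer's fixed point theorem from the proof of graph recovery, and it weakens the sample size condition. One elementary lemma handles both linear programs, and one calculation handles both rank statistics.

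**1. Introduction.** Suppose that $n$ independent copies of a vector $X\in\mathbb R^d$ are observed, with $d$ possibly much larger than $n$, and that the goal is to learn the conditional independence graph of $X$. For Gaussian data this amounts to locating the nonzero entries of the precision matrix. Three standard procedures are the graphical lasso (Yuan and Lin, 2007; Banerjee, El Ghaoui and d'Aspremont, 2008), the graphical Dantzig selector (Yuan, 2010) and CLIME (Cai, Liu and Luo, 2011). Rothman et al. (2008) obtain the Frobenius rate of the graphical lasso, and Ravikumar et al. (2011) obtain its entrywise rate and graph recovery.

Liu, Lafferty and Wasserman (2009) study the *nonparanormal* model, in which $X$ becomes Gaussian after unknown monotone changes of its coordinates. For this model Liu et al. (2012) introduce the nonparanormal SKEPTIC, which runs the three procedures on a rank-based correlation matrix. Their main result, Theorem 4.3, says that the Gaussian rates persist under the Gaussian conditions. Its proof bounds the entrywise error of the rank-based matrix and then appeals to the arguments of Ravikumar et al., of Yuan, and of Cai, Liu and Luo. A complete proof along these lines contains all three analyses.

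In this paper we replace those analyses by two short arguments. Let $\Sigma=\Omega^{-1}$ be the latent correlation matrix, let $\widehat\Omega$ be the graphical lasso solution, and let $W=\widehat\Omega^{-1}$. The usual proof expands the matrix inverse around $\Omega$. To control the remainder, it must first localize an auxiliary solution near $\Omega$, which it does by a fixed point theorem. We use instead the identity

$$\Sigma(\widehat\Omega-\Omega)W=\Sigma-W. \tag{1.1}$$

The map $B\mapsto\Sigma BW$ is always positive definite, and the optimality conditions already make $W$ entrywise close to $\Sigma$. No localization is needed, and the problem reduces to the linear algebra of the ordinary lasso. For the linear programs, we show that a rescaled Dantzig solution obeys the same two kinds of inequality as a CLIME column.

The closest related work is that of Xue and Zou (2012), who independently treat Spearman's rho and state explicit theorems for the three procedures. Graczyk et al. (2025) sharpen and extend the theory of Ravikumar et al., retaining the restricted program and the fixed point argument. Mitra and Zhang (2014) give spectral norm bounds for the rank-based matrices, and Zhao (2026) analyzes the normal-score matrix.

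Several of our ingredients are borrowed. The entrywise constraint on $W$ is the dual constraint of Banerjee, El Ghaoui and d'Aspremont (2008). The argument that follows (1.1) is modeled on the irrepresentable condition arguments for the lasso (Zhao and Yu, 2006; Wainwright, 2009; van de Geer and Bühlmann, 2009). Exact linearization by an averaged Hessian is also familiar (Loh and Wainwright, 2017). The CLIME proof condenses that of Cai, Liu and Luo. The concentration proof rearranges classical ideas of Sheppard (1899) and Hoeffding (1948, 1963). What we believe to be new is the combination of (1.1) with the dual constraint to prove graph recovery, and the reduction of the Dantzig selector to the CLIME argument.

Sections 2 and 3 define the model and the estimators. Section 4 states the main theorem with explicit constants and matches it with the Gaussian results. Section 5 compares the proofs. The appendix contains the full arguments.

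**2. Background.** We fix notation and recall the model.

2.1. *Notation.* For a matrix $B$, let $\|B\|_q$ be the $\ell_q$ operator norm, so that $\|B\|_1$ and $\|B\|_\infty$ are the largest absolute column and row sums. Let $\|B\|_{\max}$ be the largest absolute entry and $\deg(B)$ the largest number of nonzero entries in a column. Write $\langle B,C\rangle=\operatorname{tr}(B^TC)$ and $\|B\|_F^2=\langle B,B\rangle$. For a set $A$ of index pairs, $B_A$ is the vector of entries indexed by $A$. The coordinate vectors are $e_1,\dots,e_d$, and $d\ge2$.

2.2. *The Nonparanormal Distribution.*

DEFINITION 2.1. *Let $\Sigma$ be a positive definite correlation matrix. We write $X\sim NPN_d(f,\Sigma)$ if $f_1,\dots,f_d$ are increasing and $f(X):=(f_1(X_1),\dots,f_d(X_d))^T\sim N_d(0,\Sigma)$.*

Taking the monotone functions $f_j$ to be increasing only fixes the signs in $\Sigma$. The edges of the graph are the off-diagonal nonzero entries of $\Omega=\Sigma^{-1}$. Put

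$$A=\{(j,k):\Omega_{jk}\ne0\},\qquad s=|A|-d,\qquad M=\deg(\Omega).$$

Let $\omega_{\min}$ be the smallest value of $|\Omega_{jk}|$ over the edges, and let $\kappa$ be any upper bound on $\|\Omega\|_1$. By Cauchy–Schwarz, $\Sigma_{jj}\Omega_{jj}\ge1$, so $1\le\Omega_{jj}\le\kappa$. We measure approximate sparsity by

$$\psi(t)=\max_j\sum_k\min\{|\Omega_{kj}|,t\}.$$

Let $\Gamma=\Sigma\otimes\Sigma$ be the matrix of the map $B\mapsto\Sigma B\Sigma$. Set $K_\Sigma=\|\Sigma\|_\infty$ and $K_\Gamma=\|(\Gamma_{AA})^{-1}\|_\infty$. The *irrepresentable condition* of Ravikumar et al. (2011) is

$$\|\Gamma_{A^cA}(\Gamma_{AA})^{-1}\|_\infty\le1-\alpha\quad\text{for some }\alpha\in(0,1]. \tag{2.1}$$

**3. The Nonparanormal SKEPTIC.** Let $x^1,\dots,x^n$ be independent draws from $NPN_d(f,\Sigma)$, and let $r^i_j$ be the rank of $x^i_j$ within coordinate $j$. Spearman's $\widehat\rho_{jk}$ is the sample correlation of $(r^i_j)_i$ and $(r^i_k)_i$. Kendall's $\widehat\tau_{jk}$ is the average of $\operatorname{sign}(x^i_j-x^l_j)\operatorname{sign}(x^i_k-x^l_k)$ over $i\ne l$. Define

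$$\widehat S^\rho_{jk}=2\sin\Big(\frac\pi6\widehat\rho_{jk}\Big),\qquad \widehat S^\tau_{jk}=\sin\Big(\frac\pi2\widehat\tau_{jk}\Big).$$

We write $\widehat S$ for either matrix. It is symmetric with unit diagonal, but it may be indefinite.

3.1. *The Graphical Lasso.* This estimator is

$$\widehat\Omega^{\rm glasso}=\arg\min_{\Theta\succ0}\Big\{\langle\widehat S,\Theta\rangle-\log\det\Theta+\lambda\sum_{(j,k)\in J}|\Theta_{jk}|\Big\}. \tag{3.1}$$

The set $J$ consists either of all pairs, as in Liu et al., or of all off-diagonal pairs, as in Ravikumar et al. We treat both cases together and put $s_J=|A\cap J|$, which equals $s+d$ or $s$ respectively.

3.2. *CLIME.* The $j$th column of $\widehat\Omega^{\rm CLIME}$ is any solution of

$$\min\|w\|_1\quad\text{subject to}\quad\|\widehat Sw-e_j\|_\infty\le\delta. \tag{3.2}$$

The symmetrized version replaces the entries $(j,k)$ and $(k,j)$ by whichever has the smaller magnitude.

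3.3. *The Graphical Dantzig Selector.* For each $j$, let $u$ be any solution of

$$\min\|u\|_1\quad\text{subject to}\quad u_j=1,\quad|(\widehat Su)_k|\le\delta\ \text{ for all }k\ne j. \tag{3.3}$$

Here the $-u_k$, $k\ne j$, are the regression coefficients, and $u^T\widehat Su$ is the estimated residual variance. As in Yuan (2010), let $\widetilde\Omega$ have $j$th column $u/(u^T\widehat Su)$, and let $\widehat\Omega^{\rm gDS}$ be a symmetric matrix nearest to $\widetilde\Omega$ in $\|\cdot\|_1$.

**4. Theoretical Properties.** Fix $\gamma\ge1$. Throughout, we are in one of two cases:

$$\begin{aligned}
\widehat S&=\widehat S^\tau,& n&\ge2,& \varepsilon&=2.45\pi\gamma\sqrt{\frac{\log d}{n}};\\
\widehat S&=\widehat S^\rho,& n&\ge\frac{21}{\log d}+2,& \varepsilon&=8\pi\gamma\sqrt{\frac{\log d}{n}}.
\end{aligned}$$

4.1. *Concentration and the Main Theorem.* With $\gamma=1$, the first result contains Theorems 4.1 and 4.2 of Liu et al. (2012), including their constants.

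THEOREM 4.1. *With probability at least $1-d^{2-4\gamma^2}$,*

$$\|\widehat S-\Sigma\|_{\max}\le\varepsilon. \tag{4.1}$$

Hence every Gaussian guarantee derived from an entrywise bound of order $\sqrt{\log d/n}$ carries over to the nonparanormal model. Liu et al. state their main theorem as such a transfer, and their proof identifies the guarantees by citation. We write them out and prove them.

THEOREM 4.2 (Main Theorem). *With probability at least $1-d^{2-4\gamma^2}$, the following statements hold simultaneously.*

(a) *If $\lambda\ge\varepsilon$, then (3.1) has a unique solution. If also $4\|\Omega\|_2\sqrt{s_J}\,\lambda\le1$, then*

$$\|\widehat\Omega^{\rm glasso}-\Omega\|_F\le4\|\Omega\|_2^2\sqrt{s_J}\,\lambda.$$

(b) *If (2.1) holds, $\lambda\ge4\varepsilon/\alpha$ and $5K_\Sigma K_\Gamma M\lambda\le\alpha$, then $\widehat\Omega^{\rm glasso}$ vanishes outside $A$ and*

$$\|\widehat\Omega^{\rm glasso}-\Omega\|_{\max}\le2K_\Gamma\lambda.$$

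*In particular, it recovers the graph and the signs of the edges when $\omega_{\min}>2K_\Gamma\lambda$.*

(c) *If $\delta\ge\kappa\varepsilon$, then, with or without symmetrization,*

$$\|\widehat\Omega^{\rm CLIME}-\Omega\|_{\max}\le2\kappa\delta,\qquad\|\widehat\Omega^{\rm CLIME}-\Omega\|_1\le2\psi(2\kappa\delta).$$

(d) *If $\delta\ge\kappa\varepsilon$ and $6\kappa^2\delta\le1$, then $\widetilde\Omega$ is well defined and*

$$\|\widetilde\Omega-\Omega\|_{\max}\le8\kappa^3\delta,\qquad\|\widehat\Omega^{\rm gDS}-\Omega\|_1\le20\kappa^3\psi(\delta).$$

*In (c) and (d), let $t$ be at least the stated entrywise bound. If $\omega_{\min}>2t$, then deleting the entries of magnitude at most $t$ from $\widehat\Omega^{\rm CLIME}$ or $\widetilde\Omega$ recovers the graph and the signs of the edges.*

PROOF. Sections A.2 and A.3 derive (a)–(d) deterministically from (4.1). For the last assertion, an entrywise error of at most $t$ leaves each zero entry in $[-t,t]$ and each edge entry outside this interval, on the correct side. □

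4.2. *Matching the Gaussian Conditions and Rates.* Keep $\gamma$ fixed, so that $\varepsilon\asymp\sqrt{\log d/n}$, as for the Gaussian sample correlation matrix.

*The graphical lasso.* With bounded eigenvalues and $\lambda\asymp\varepsilon$, part (a) gives the rates $\sqrt{(s+d)\log d/n}$ and $\sqrt{s\log d/n}$ of Rothman et al. (2008). Ravikumar et al. (2011) assume (2.1), take $\lambda=8\varepsilon/\alpha$, and require

$$6(1+8/\alpha)^2M\max\{K_\Sigma K_\Gamma,K_\Sigma^3K_\Gamma^2\}\,\varepsilon\le1. \tag{4.2}$$

(Their printed statement has the first power of $1+8/\alpha$. Graczyk et al. (2025) point out that the proof needs the extra factor. For fixed $\alpha$ this changes only a constant.) For the same $\lambda$, part (b) requires only

$$40K_\Sigma K_\Gamma M\varepsilon\le\alpha^2,$$

which follows from (4.2). Its entrywise bound $t=16K_\Gamma\varepsilon/\alpha$ is below their bound $2(1+8/\alpha)K_\Gamma\varepsilon$. Since the error is supported on $A$, its Frobenius norm is at most $t\sqrt{s+d}$ and its spectral norm is at most $t\min\{M,\sqrt{s+d}\}$. These are their rates in those norms.

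*CLIME.* For $0<q<1$ and any matrix $\Omega'$, the definition of $\psi$ gives

$$\psi(t)\le Mt,\qquad\psi(t)\le s_qt^{1-q},\qquad\psi(t)\le\|\Omega-\Omega'\|_1+\deg(\Omega')\,t, \tag{4.3}$$

where $s_q=\max_j\sum_k|\Omega_{kj}|^q$. Put $s_0=M$. A symmetric matrix satisfies $\|B\|_p\le\|B\|_1$ for $1\le p\le\infty$, and $\|B\|_F^2\le d\|B\|_{\max}\|B\|_1$. So for $\delta=\kappa\varepsilon$ and $0\le q<1$, the error $\Delta$ of symmetrized CLIME satisfies

$$\|\Delta\|_{\max}\le2\kappa^2\varepsilon,\qquad\|\Delta\|_2\le2s_q(2\kappa^2\varepsilon)^{1-q},\qquad\frac1d\|\Delta\|_F^2\le2s_q(2\kappa^2\varepsilon)^{2-q}.$$

These are the rates of Cai, Liu and Luo (2011), including the powers of $\kappa$. Their rate for bandable matrices follows by taking $\Omega'$ to be a band of $\Omega$ in (4.3). Their graph recovery result is the thresholding assertion of Theorem 4.2.

*The graphical Dantzig selector.* Suppose that $\kappa$ is bounded, $\delta=\kappa\varepsilon$ and $M\varepsilon\to0$. Then part (d) gives the rate $M\sqrt{\log d/n}$ in every $\ell_p$ operator norm, which is Theorem 4.4 of Liu et al. (2012). The oracle form of Yuan (2010) also follows. Suppose $\Omega'\succ0$, $\|\Omega'\|_1\le L$, $\delta\ge(L+1)\varepsilon$, and

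$$\eta:=\|\Omega-\Omega'\|_1+\deg(\Omega')\,\delta\le\frac1{6(L+1)^2}.$$

Then (d) applies with $\kappa=L+1$, and (4.3) gives $\|\widehat\Omega^{\rm gDS}-\Omega\|_1\le20(L+1)^3\eta$.

**5. Conclusions and Discussion.** Beyond elementary probability and linear algebra, the proof uses only Hoeffding's lemma for one bounded variable and the subgradient condition for a convex minimum. The probabilistic saving is modest: the two statistics are treated together, and the exact finite-sample mean of Spearman's rho is not needed. The larger saving is deterministic. For the graphical lasso, one linear system replaces the auxiliary nonlinear program, the series expansion of the inverse and the fixed point theorem. The factor $K_\Sigma^3K_\Gamma^2$ in (4.2), which comes from that expansion, disappears with it. The same identity gives the Frobenius rate, and the graphical Dantzig selector needs only a rescaling beyond the proof for CLIME.

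## APPENDIX A: PROOFS OF MAIN RESULTS

### A.1. Proof of Theorem 4.1.

PROOF. Almost surely, each coordinate of the latent sample $f(x^1),\dots,f(x^n)$ has no ties and is ordered as in the observed sample. We may therefore assume $x^i\sim N_d(0,\Sigma)$.

Fix $j\ne k$. Put $m=2$ for Kendall's tau and $m=3$ for Spearman's rho, and define

$$h(i_1,\dots,i_m)=\operatorname{sign}(x_j^{i_1}-x_j^{i_2})\operatorname{sign}(x_k^{i_1}-x_k^{i_m}).$$

This vanishes when all the indices are equal. Let $T$ be its average over the other $n^m-n$ tuples. For $m=2$ we have $T=\widehat\tau_{jk}$. For $m=3$ we have $T=\widehat\rho_{jk}/3$, because

$$\sum_l\operatorname{sign}(x^i_j-x^l_j)=2\Big(r^i_j-\frac{n+1}2\Big),\qquad\sum_i\Big(r^i_j-\frac{n+1}2\Big)^2=\frac{n^3-n}{12}.$$

In both cases $\widehat S_{jk}=(m-1)\sin(\pi T/2)$.

When the indices are distinct, the two differences in $h$ are centered and jointly Gaussian with correlation $\Sigma_{jk}/(m-1)=:\cos\phi$, where $\phi\in[0,\pi]$. Up to scale, they are the projections of a standard planar Gaussian vector on two directions at angle $\phi$. By rotation invariance their signs differ with probability $\phi/\pi$. So $h$ has mean $\mu=1-2\phi/\pi$, and $\Sigma_{jk}=(m-1)\sin(\pi\mu/2)$. Hence

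$$|\widehat S_{jk}-\Sigma_{jk}|\le\frac{(m-1)\pi}2\,|T-\mu|. \tag{A.1}$$

Let $U$ be the average of $h$ over tuples of distinct indices, and let $b=\lfloor n/m\rfloor$. Given an ordering of the sample, let $V$ be the average of $h$ over its first $b$ disjoint blocks of length $m$. Then $V$ is an average of $b$ independent signs with mean $\mu$, and $U$ is the average of $V$ over all orderings. Hoeffding's lemma states that $\mathbb Ee^{\xi(Y-\mathbb EY)}\le e^{\xi^2/2}$ for $Y\in[-1,1]$ and $\xi\in\mathbb R$. With Jensen's inequality it gives

$$\mathbb Ee^{\xi(U-\mu)}\le\mathbb Ee^{\xi(V-\mu)}\le e^{\xi^2/(2b)}.$$

Markov's inequality with $\xi=\pm bt$ yields $\mathbb P(|U-\mu|>t)\le2e^{-bt^2/2}$. By a union bound, with probability at least $1-d^{2-4\gamma^2}$ we have $|U-\mu|\le\gamma\sqrt{8\log d/b}$ for all $j<k$.

If $m=2$, then $T=U$ and $b\ge n/3$. The right side of (A.1) is at most $\sqrt6\,\pi\gamma\sqrt{\log d/n}\le\varepsilon$.

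If $m=3$, a fraction $3/(n+1)$ of the tuples in $T$ have a repeated index, so $|T-U|\le6/n$. The assumption on $n$ gives $b\ge n/5$ and $n\log d\ge21$. The right side of (A.1) is at most $(\sqrt{40}+6/\sqrt{21})\,\pi\gamma\sqrt{\log d/n}\le\varepsilon$. □

### A.2. Proof of Theorem 4.2 (a) and (b).

Assume (4.1) and $\lambda\ge\varepsilon$. Since $\widehat S-\Sigma$ has zero diagonal, the objective in (3.1) is at least $\langle\Sigma,\Theta\rangle-\log\det\Theta$. This tends to infinity when an eigenvalue of $\Theta$ tends to $0$ or $\infty$. So a minimizer $\widehat\Omega$ exists, and it is unique by strict convexity. Put

$$W=\widehat\Omega^{-1},\qquad\Delta=\widehat\Omega-\Omega,\qquad R=W-\Sigma.$$

The subgradient condition is $W=\widehat S+\lambda Z$, where $Z$ vanishes outside $J$, and on $J$ we have $|Z_{jk}|\le1$ and $Z_{jk}\widehat\Omega_{jk}=|\widehat\Omega_{jk}|$. Hence $R$ vanishes outside $J$. Since $\Delta=\widehat\Omega$ on $A^c\subseteq J$, we also have

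$$\|R\|_{\max}\le\lambda+\varepsilon,\qquad\Delta_{jk}R_{jk}\ge(\lambda-\varepsilon)|\Delta_{jk}|\quad\text{for }(j,k)\notin A. \tag{A.2}$$

Multiplying out gives $\Sigma\Delta W=-R$, which is (1.1). Finally, every $d\times d$ matrix $B$, symmetric or not, satisfies

$$\langle B,\Sigma BW\rangle=\|\Sigma^{1/2}BW^{1/2}\|_F^2\ge\frac{\|B\|_F^2}{\|\Omega\|_2\|\widehat\Omega\|_2}. \tag{A.3}$$

PROOF OF (a). By (A.3), (1.1) and (A.2),

$$\frac{\|\Delta\|_F^2}{\|\Omega\|_2\|\widehat\Omega\|_2}\le-\langle\Delta,R\rangle\le2\lambda\sum_{(j,k)\in A\cap J}|\Delta_{jk}|\le2\lambda\sqrt{s_J}\,\|\Delta\|_F.$$

Thus $\|\Delta\|_F\le2\lambda\sqrt{s_J}\,\|\Omega\|_2\,(\|\Omega\|_2+\|\Delta\|_F)$. The coefficient of $\|\Delta\|_F$ on the right is at most $1/2$, and (a) follows. □

PROOF OF (b). Put $a=\alpha/4$, so that $\varepsilon\le a\lambda$ and $\|R\|_{\max}\le(1+a)\lambda\le5\lambda/4$. Let $B$ be the matrix supported on $A$ that solves

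$$(\Sigma BW+R)_A=0. \tag{A.4}$$

This is a square linear system in $B_A$, and it is nonsingular by (A.3). We bound $B$ and then show that $\Delta=B$.

Let $g$ be the largest absolute entry of $(\Sigma B\Sigma)_A=\Gamma_{AA}B_A$. Then $\|B\|_{\max}\le K_\Gamma g$, and by (2.1) the entries of $\Sigma B\Sigma$ outside $A$ have magnitude at most $(1-4a)g$. Each row of $B$ has at most $M$ nonzero entries, so

$$\|\Sigma BW-\Sigma B\Sigma\|_{\max}=\|\Sigma BR\|_{\max}\le\|\Sigma\|_\infty\|B\|_\infty\|R\|_{\max}\le K_\Sigma\cdot MK_\Gamma g\cdot\frac{5\lambda}4\le ag.$$

On $A$, this and (A.4) give $g\le(1+a)\lambda+ag$. Hence $g\le\frac{1+a}{1-a}\lambda\le2\lambda$. Outside $A$, we obtain

$$|(\Sigma BW)_{jk}|\le(1-3a)g\le\frac{(1-3a)(1+a)}{1-a}\,\lambda\le(1-a)\lambda\le\lambda-\varepsilon. \tag{A.5}$$

Now let $D=\Delta-B$. By (1.1), $\Sigma DW=-(R+\Sigma BW)$, which vanishes on $A$. Outside $A$ we have $D=\Delta$. Therefore (A.2) and (A.5) give

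$$\langle D,\Sigma DW\rangle=-\sum_{(j,k)\notin A}\Delta_{jk}\big(R_{jk}+(\Sigma BW)_{jk}\big)\le0.$$

By (A.3), $D=0$. So $\Delta=B$ is supported on $A$, and $\|\Delta\|_{\max}\le K_\Gamma g\le2K_\Gamma\lambda$. □

### A.3. Proof of Theorem 4.2 (c) and (d).

Fix $j$ and let $\omega=\Omega e_j$.

LEMMA A.1. *Every $w\in\mathbb R^d$ satisfies $\|w-\omega\|_\infty\le\kappa\|\Sigma w-e_j\|_\infty$. If $\|w\|_1\le\|\omega\|_1$, then also $\|w-\omega\|_1\le2\psi(\|w-\omega\|_\infty)$.*

PROOF. The first claim follows from $w-\omega=\Omega(\Sigma w-e_j)$. For the second, sum over $k$ the inequality

$$|w_k-\omega_k|\le|w_k|-|\omega_k|+2\min\{|\omega_k|,|w_k-\omega_k|\},$$

which is the triangle inequality for either value of the minimum. □

Assume (4.1) and $\delta\ge\kappa\varepsilon$. Then

$$\|(\widehat S-\Sigma)y\|_\infty\le\delta\quad\text{whenever }\|y\|_1\le\kappa. \tag{A.6}$$

PROOF OF (c). By (A.6), $\omega$ is feasible for (3.2). So a solution $w$ exists and satisfies $\|w\|_1\le\|\omega\|_1\le\kappa$. Applying (A.6) to $w$ gives $\|\Sigma w-e_j\|_\infty\le2\delta$, and Lemma A.1 yields both bounds. Symmetrization preserves the entrywise bound because $\Omega$ is symmetric. It does not increase the $\ell_1$ norm of any column, so the second part of the lemma still applies. □

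PROOF OF (d). By (A.6) and $\Omega_{jj}\ge1$, the vector $\omega/\Omega_{jj}$ is feasible for (3.3). Let $u$ be a solution, and put $w=\Omega_{jj}u$ and $v=\Sigma w-e_j$. Then $\|u\|_1\le\|w\|_1\le\|\omega\|_1\le\kappa$.

For $k\ne j$, the constraint in (3.3) and (A.6) give $|v_k|\le2\delta\Omega_{jj}$. Since $\omega^Tv=w_j-\omega_j=0$, we also have $\Omega_{jj}|v_j|\le\kappa\cdot2\delta\Omega_{jj}$. Thus $\|v\|_\infty\le2\kappa\delta$, and Lemma A.1 gives

$$\|w-\omega\|_\infty\le2\kappa^2\delta,\qquad\|w-\omega\|_1\le2\psi(2\kappa^2\delta)\le4\kappa^2\psi(\delta). \tag{A.7}$$

The $j$th column of $\widetilde\Omega$ is $w/c$, where $c=u^T\widehat Sw$. Since $u_j=1$,

$$|c-1|=|u^Tv+u^T(\widehat S-\Sigma)w|\le\kappa(2\kappa\delta+\delta)\le3\kappa^2\delta\le\tfrac12.$$

So $c\ge1/2$ and $\|w/c-w\|_1\le6\kappa^3\delta$. Also $\delta\le\psi(\delta)$, because $\delta\le1\le\Omega_{jj}$. Combining these facts with (A.7) gives

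$$\|\widetilde\Omega-\Omega\|_{\max}\le8\kappa^3\delta,\qquad\|\widetilde\Omega-\Omega\|_1\le10\kappa^3\psi(\delta).$$

Finally, $\Omega$ is symmetric, so $\|\widehat\Omega^{\rm gDS}-\widetilde\Omega\|_1\le\|\Omega-\widetilde\Omega\|_1$. The triangle inequality completes the proof. □
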